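# Sharp Error Exponents for Sparse Multicategory Generalized Distance Weighted Discrimination with Separable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized distance weighted discrimination (DWD) depends on an exponent $q$. We determine how $q$ governs the accuracy of its pairwise-margin form under a sparse group lasso penalty. We assume a fixed number of classes, $p\ge N$ well-conditioned log-concave covariates, and labels given by a well-conditioned $s$-sparse linear rule. Let $\delta=s\log(ep/s)/N$ and $\bar q=\min\{q,1\}$. With suitable tuning the test error is $O(\delta^{(1+\bar q)/(1+2\bar q)})$. For $q<1$, every smaller penalty gives $O(\delta^{1/(1+2q)})$. For $q>0$ we show that these exponents are sharp, by lower bounds that hold for all tuning parameters at once when the covariates are standard Gaussian, $p\ge 8N$ and $s\ge\log^2p$. Standard DWD and the support vector machine thus have exponent $2/3$, and every $q<1$ is polynomially better. The limit $q=0$ is a convex program that attains the minimax rate $\delta$, with no logarithmic loss and without knowledge of $s$.

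**Keywords:** high dimension; multicategory classification; DWD; sparse group lasso; minimax rate; regularization path

## 1. Introduction

In genomics and imaging, classifiers are often trained on far fewer observations than variables. DWD [1] was designed for such data. Whereas the support vector machine (SVM) is determined by the points nearest to the boundary, DWD lets every point contribute through its inverse margin. Generalized DWD [2,3] uses the $q$-th power of the inverse margin, which leads to the loss

$$\phi_q(u)=\begin{cases}1-u,&u\le Q,\\(1-Q)(Q/u)^q,&u>Q,\end{cases}\qquad Q=\frac q{q+1}.\tag{1}$$

Standard DWD is the case $q=1$, and the hinge loss is the limit $q\to\infty$. Wang and Zou [4] added a lasso penalty to binary DWD. Su et al. [5] combined a general $q$, several categories and the sparse group lasso (SGL).

This work leaves two questions open: whether sparse DWD classifies better than the sparse SVM, and which $q$ should be used. Wang and Zou [4] report little numerical difference among exponents from $0.5$ to $100$. Su et al. [5] raise the question of an optimal $q$, and argue from the population loss that a very small $q$ is ineffective. Their error bound, like the one for the $L_1$-SVM in [6], has order $(s\log p/N)^{1/2}$ whatever the value of $q$. It concerns a finite minimizer of the population loss, which does not exist when the classes are separable and touch along their boundaries.

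For two classes, this separable case is the model of one-bit compressed sensing, where the best possible error is $s/N$ up to logarithms [7]. The guarantees for convex programs reviewed in [8] range from exponent $1/5$ for a linear program [9] to $1/2$ for the generalized lasso [10]. Exponent $1$ is reached for Gaussian covariates by nonconvex hard thresholding with known $s$, even uniformly over signals [8,11]; noisy labels are treated in [12]. Closest to the present paper are [13,14], which show that the hard-margin $L_1$-SVM has exponent exactly $1/3$ and so does not adapt to sparsity.

We answer both questions in the separable model, for any fixed number of classes. First, we prove that tuned sparse DWD has error exponent at least $(1+\bar q)/(1+2\bar q)$, where $\bar q=\min\{q,1\}$; this bound also tolerates small label noise. Second, for $q<1$ we bound the error along the whole regularization path. This shows that the limit $q=0$ is minimax optimal without tuning. Third, for Gaussian covariates we prove matching lower bounds, up to logarithms, simultaneously for all tuning parameters. The main tool for these is a bound on the number of falsely selected variables that remains valid when the penalty is far below the noise level.

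Section 2.1 gives the model and Section 2.2 its population properties. Upper and lower bounds are stated in Sections 2.3 and 2.4. Section 3 compares the exponents. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $(y_i,X_i)$, $i=1,\dots,N$, be i.i.d. copies of $(y,X)\in\{1,\dots,K\}\times\mathbb R^p$, where $p\ge\max\{N,K\}$, and put $Z=(1,X^\top)^\top$. Let $\mathscr C$ be the space of $(p+1)\times K$ matrices $\Theta=(\theta_1,\dots,\theta_K)$ with $\sum_k\theta_k=0$, equipped with the Frobenius norm $\|\cdot\|$. Row $0$ holds the intercepts, and $\Theta_j$, $1\le j\le p$, are the slope rows. The matrix $\Theta$ predicts $\operatorname{argmax}_kZ^\top\theta_k$, with ties going to the smallest index.

For each *pair* $(i,k)$ with $k\ne y_i$, define the margin $m_{ik}(\Theta)=Z_i^\top(\theta_{y_i}-\theta_k)$. For an array $a$ indexed by pairs, write $\langle a\rangle=N^{-1}\sum_i\sum_{k\neq y_i}a_{ik}$. For $q\in[0,\infty]$ let

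$$w_q(u)=\begin{cases}1,&u\le1,\\u^{-1-q},&u>1,\end{cases}\qquad\psi_q(u)=-\int_0^uw_q(x)\,dx,$$

with $w_\infty(u)=\mathbb 1\{u\le1\}$. For $\lambda>0$ and $\tau\in[0,1]$, we study any minimizer $\hat\Theta_\lambda$ over $\mathscr C$ of

$$\Phi(\Theta)=\big\langle\psi_q(m(\Theta))\big\rangle+\lambda\sum_{j=1}^p|\Theta_j|_\tau,\qquad|\beta|_\tau=\tau\|\beta\|_1+(1-\tau)\|\beta\|_2.\tag{2}$$

The function $\Phi$ is convex, and it is coercive when every class occurs in the sample.

For $0<q<\infty$ we have $\phi_q(Qu)=1+Q\psi_q(u)$, so $\phi_q$ and $\psi_q$ give the same classifier. After this rescaling the limit $q=0$ is nondegenerate: $\psi_0(u)=-1-\log u$ for $u>1$. When $K=2$, problem (2) is the estimator of [5] up to a rescaling of $\lambda$. When $K\ge3$, it uses pairwise margins, as in the multiclass DWD of Huang et al. [15], in place of the single margin $Z_i^\top\theta_{y_i}$ of [5]. The case $q=\infty$ is the Weston–Watkins SVM [16] with an SGL penalty.

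We impose the following conditions for some $\kappa\in(0,1)$.

**(C1)** The orthogonal projection of $X$ onto any $K$-dimensional subspace has a log-concave density $\rho$ with $\kappa\mathbb 1\{\|x\|_2\le\kappa\}\le\rho(x)\le\kappa^{-1}e^{-\kappa\|x\|_2}$.

**(C2)** The matrix $\Theta^*\in\mathscr C$ has zero intercepts, at most $s$ nonzero rows, unit norm, and $K-1$ singular values that are at least $\kappa$.

**(C3)** $y=\operatorname{argmax}_k(Z^\top\theta_k^*+\sigma\xi_k)$, where $\sigma\ge0$ and the vector $\xi$ is exchangeable and independent of $X$, with $\mathbb E(\xi_1-\xi_2)^2\le1$.

**Remark 1.** Suppose the covariance eigenvalues are bounded above and below. Then (C1) holds for centered log-concave laws [17] and for Gaussian laws with bounded mean. Since $X$ need not be centered and the intercepts in (2) are free, a true intercept can be absorbed by translating $X$, provided (C1) still holds. Condition (C3) includes multinomial logit and probit labels, and $\sigma=0$ is the separable case.

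By exchangeability, $\Theta^*$ gives the Bayes rule. Let $\operatorname{Err}(\Theta)$ be the probability that $\Theta$ and $\Theta^*$ predict different labels at a new $X$. This is the test error when $\sigma=0$. Throughout,

$$\delta=\frac{s\log(ep/s)}N,\qquad\bar q=\min\{q,1\},\qquad\gamma=\delta^{1/(1+2\bar q)}.$$

The positive constants $c,C$ may change from line to line. They depend only on $K$ and $\kappa$ unless stated otherwise.

### 2.2. Population Properties

Every $\Theta\in\mathscr C$ can be written as $r\Theta^*+H$ with $H\perp\Theta^*$. Put $\operatorname{ang}(\Theta)=\min\{1,\|H\|/r\}$ if $r>0$, and $\operatorname{ang}(\Theta)=1$ otherwise.

**Lemma 1.** *Under (C1) and (C2), $c\operatorname{ang}(\Theta)\le\operatorname{Err}(\Theta)\le C\operatorname{ang}(\Theta)$ for all $\Theta\in\mathscr C$.*

Write $g_{ik}=m_{ik}(\Theta^*)$ for the true margins, and let $b_q(r)=\int_0^1w_q(rx)\,x\,dx$. The next lemma describes the population gradient at $r\Theta^*$.

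**Lemma 2.** *Under (C1)–(C3), for all $q\in[0,\infty]$, $r\ge1$ and $H\in\mathscr C$,*

$$\big|\mathbb E\langle w_q(rg)m(H)\rangle\big|\le C\{b_q(r)+\sigma^2\}\|H\|,\qquad\mathbb E\langle w_q(rg)g\rangle\ge c\,b_q(r)-C\sigma^2 .$$

*Moreover, $b_q(r)\ge r^{-1-\bar q}/2$ and $b_q(2r)\ge b_q(r)/4$.*

**Remark 2.** The following heuristic explains the exponents. The loss pushes the scale $r$ outward with force about $r^{-1-\bar q}$, and the penalty pulls it back with force $\lambda\sqrt s$. The penalty also turns the estimator through an angle of order $\lambda\sqrt s$. About $N/r$ observations carry most of the gradient noise, so suppressing null variables requires $\lambda\sqrt s\gtrsim\sqrt{\delta/r}$. These quantities balance at $r=1/\gamma$ and $\lambda\sqrt s=\gamma^{1+\bar q}$. For $q<1$, most of the outward force comes from well-classified points, which the SVM ignores.

### 2.3. Estimator Consistency

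**Theorem 1.** *Assume (C1)–(C3). There is a constant $C_*\ge1$ such that the following holds with probability at least $1-Ce^{-N\delta}$. For all $q\in[0,\infty]$, all $\tau\in[0,1]$ and all $\lambda$ with*

$$\lambda\sqrt s\ge C_*\Big\{\delta^{\frac{1+\bar q}{1+2\bar q}}+\sqrt{\sigma\delta}+\sigma^2\Big\},\tag{3}$$

*every minimizer of (2) satisfies $\operatorname{Err}(\hat\Theta_\lambda)\le C\lambda\sqrt s$.*

For $q<1$ and separable classes, no lower bound on $\lambda$ is needed.

**Theorem 2.** *Assume (C1)–(C3) with $\sigma=0$, and fix $q\in[0,1)$. With probability tending to one as $N\to\infty$, for all $\lambda>0$ and $\tau\in[0,1]$,*

$$\operatorname{Err}(\hat\Theta_\lambda)\le C_q\Big\{\lambda\sqrt s+\delta^{\frac1{1+2q}}\Big\},$$

*where $C_q$ depends only on $q$, $K$ and $\kappa$. In particular, $q=0$ and any $\lambda\le1/N$ give $\operatorname{Err}(\hat\Theta_\lambda)\le C\delta$.*

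**Remark 3.** Theorem 2 covers hard-margin sparse DWD, which has no penalty level. This method minimizes $\langle m(\Theta)^{-q}\rangle$, or $-\langle\log m(\Theta)\rangle$ if $q=0$, subject to positive margins and $\sum_j|\Theta_j|_\tau\le1$. The Lagrange multiplier of the norm constraint is positive. Multiplying a solution by a large $r$ makes all margins exceed $1$, and the optimality conditions then become those of (2) with $\lambda$ proportional to $r^{-1-q}$. Thus maximizing the *product* of the margins over an SGL ball gives error $O(\delta)$. Logarithmic margin criteria appeared earlier in the analytic center machine [18].

### 2.4. Lower Bounds

In this subsection $X\sim N(0,I_p)$, $\sigma=0$ and $L=\log p$. Constants depend only on $K$, and $p$ is assumed to exceed such a constant.

**Theorem 3.** *Let $p\ge8N$, $s\ge L^2$ and $\delta\le1$. There is a $\Theta^*$ satisfying (C2) with $\kappa=K^{-1/2}$ and having the following property. For each $q\in[0,\infty]$ and $\tau\in[0,1]$, with probability at least $1-C/p$, for all $\lambda>0$ and all minimizers of (2),*

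$$\operatorname{Err}(\hat\Theta_\lambda)+\frac sN\ge L^{-11}\min\{\lambda\sqrt s,1\},\tag{4}$$

$$\operatorname{Err}(\hat\Theta_\lambda)+\frac sN\ge L^{-11}\delta^{\frac1{1+2\bar q}}\quad\text{whenever}\quad\lambda\sqrt s\le L^{-9}\delta^{\frac{1+\bar q}{1+2\bar q}}.\tag{5}$$

The event does not depend on $\lambda$, so these bounds apply to cross-validation and even to an oracle choice. The next result is a Fano bound of a standard kind. It shows that the rate at $q=0$ cannot be improved.

**Theorem 4.** *Let $p\ge8N$, $s\ge2K$ and $\delta\le1$. For any learning procedure, linear or not, there is a $\Theta^*$ satisfying (C2) with $\kappa=K^{-1/2}$ under which its expected test error is at least $c\delta$.*

## 3. Comparison of Exponents

**Corollary 1.** *In the model of Theorem 3, let $N\to\infty$ with $\log p=N^{o(1)}$ and $\delta\le N^{-a}$ for some fixed $a>0$. For fixed $q\in(0,\infty]$, with probability tending to one,*

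$$\inf_{\lambda>0}\operatorname{Err}(\hat\Theta_\lambda)=\delta^{\frac{1+\bar q}{1+2\bar q}+o(1)}.$$

*If $0<q<1$ and $\lambda\sqrt s=\delta^b$ for a fixed $b>0$, then with probability tending to one,*

$$\operatorname{Err}(\hat\Theta_\lambda)=\begin{cases}\delta^{b+o(1)},&b<\frac{1+q}{1+2q},\\[2pt]\delta^{\frac1{1+2q}+o(1)},&b>\frac{1+q}{1+2q}.\end{cases}$$

This follows from Theorems 1–3. Powers of $L$ are $\delta^{o(1)}$, and $s/N\le\delta$ is negligible because all the displayed exponents are below $1$.

As $\lambda$ decreases, the error exponent improves until it reaches $(1+q)/(1+2q)$. It then drops abruptly to $1/(1+2q)$. The drop disappears at $q=0$.

**Table 1.** Exponent of $\delta$ in the worst-case test error for separable classes.

| Loss | Best $\lambda$ | $\lambda\to0$ |
|---|---|---|
| $1\le q\le\infty$ (standard DWD, SVM) | $2/3$ | at most $1/3$ |
| $0<q<1$ | $(1+q)/(1+2q)$ | $1/(1+2q)$ |
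| $q=0$ | $1$ (minimax) | $1$ (minimax) |

These conclusions have limits. The constants depend on $K$. The lower bounds are for noiseless labels, so they do not rank the values of $q$ when the classes overlap substantially. For $K\ge3$, we make no claim about the single-margin loss of [5].

## Appendix A. Proofs

We use the inequalities of Hoeffding, Bernstein, Talagrand and Fano, symmetrization and contraction in their textbook forms [19], together with standard singular value bounds for Gaussian matrices [20]. Write $w=w_q$, and let $\mu$ be the probability measure on $[1,\infty)$ with $\mu[u,\infty)=w(u)$. For every $q$ we have $\mu[1,2]\ge1/2$ and $\int\sqrt u\,d\mu\le2$. Note also that $N\delta\ge\log p\ge\log N$.

### Appendix A.1. Proofs of Lemmas 1 and 2

Put $F_k=Z^\top\theta_k^*$ and $G_{jk}=F_j-F_k$. Let $\pi(x)=1$ for $x\ge0$, and $\pi(x)=\Pr\{\sigma(\xi_1-\xi_2)\le x\}$ for $x<0$. Then

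$$\Pr\{y=j\mid X\}\le\pi(G_{jk}),\qquad\int_{-\infty}^0\pi(x)\,dx\le\sigma,\qquad\int_{-\infty}^0|x|\pi(x)\,dx\le\sigma^2 .$$

**Lemma A1.** *Let $f\ge0$ be measurable, and let $H=(h_1,\dots,h_K)\in\mathscr C$ have unit norm.*

*(i) For integers $l\ge0$, $\ \mathbb E\langle f(g)|m(H)|^l\rangle\le C^{l+1}l!\int f(x)\pi(x)e^{-c|x|}dx$.*

*(ii) If $f$ is bounded, $\ |\mathbb E\langle f(g)m(H)\rangle|\le C\int f(x)\pi(x)|x|e^{-c|x|}dx$.*

*(iii) There is a constant $c_0\in(0,1/4)$ such that, if $H\perp\Theta^*$, some $j\neq k$ satisfy*

$$\Pr\Big\{F_j=\max_lF_l,\ G_{jk}\in I,\ Z^\top(h_j-h_k)\le-2c_0\Big\}\ge c|I|$$

*for all intervals $I\subset(0,c_0]$. Consequently, $\mathbb E\langle\mathbb 1\{g\in I,\ m(H)\le-2c_0\}\rangle\ge c|I|$.*

**Proof.** Fix $j\ne k$. Project $X$ onto a $K$-dimensional subspace containing the slope parts of all the $\theta_l^*$ and of $h_j-h_k$. On this subspace use coordinates $(x,z)$, where $x=G_{jk}$. The vector $z\in\mathbb R^{K-1}$ consists of $z_l=F_l-(F_j+F_k)/2$ for $l\ne j,k$, together with the coordinate orthogonal to all the $\theta_l^*$.

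By (C2), this linear change of coordinates and its inverse have norm at most $C$. Hence $(x,z)$ has a log-concave density $\rho\le Ce^{-c|x|-c\|z\|_2}$, and $\rho\ge c$ on a centered closed ball of radius $a\ge c$. Also, $Z^\top(h_j-h_k)=V(x,z)=v_0+v_1x+v_2^\top z$ with bounded coefficients. Integrating out $z$ and summing over $j,k$ gives (i).

(ii) Let $p_j(x,z)=\Pr\{y=j\mid x,z\}$. Exchangeability gives $p_k(x,z)=p_j(-x,z)$ almost everywhere. The terms $(j,k)$ and $(k,j)$ therefore contribute together

$$\iint p_j(x,z)f(x)\{\rho(x,z)V(x,z)-\rho(-x,z)V(-x,z)\}\,dz\,dx .$$

Since $p_j\le\pi(x)$ and $|V(x,z)-V(-x,z)|\le C|x|$, it is enough to prove

$$\int|\rho(x,z)-\rho(-x,z)|(1+\|z\|_2)\,dz\le C|x|e^{-c|x|}.\tag{A1}$$

For $|x|\ge a$ this follows from the tail bound on $\rho$. For $0<x<a$, put $\omega=2x/(x+a)$. Let $\rho_+(z)$ and $\rho_-(z)$ be the larger and the smaller of $\rho(\pm x,z)$. For any $x',x''\in\{\pm x\}$,

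$$(x'',(1-\omega)z)=(1-\omega)(x',z)+\omega(x''',0)\quad\text{for some }x'''\in\{\pm x,\pm a\}.$$

Log-concavity gives $\rho_-((1-\omega)z)\ge\rho_+(z)^{1-\omega}c^\omega\ge(1-C\omega)\rho_+(z)$. A change of variables yields

$$\int\rho_-(z)(1+\|z\|_2)\,dz\ge(1-\omega)^K(1-C\omega)\int\rho_+(z)(1+\|z\|_2)\,dz,$$

which proves (A1).

(iii) Let $\Delta$ be the largest distance, over $j\ne k$, from $h_j-h_k$ to the line spanned by $\theta_j^*-\theta_k^*$. Write $h_j-h_k=a_{jk}(\theta_j^*-\theta_k^*)+O(\Delta)$ with $a_{jk}=a_{kj}$. For distinct $j,k,l$,

$$(a_{jk}-a_{jl})(\theta^*_j-\theta^*_k)+(a_{kl}-a_{jl})(\theta_k^*-\theta_l^*)=O(\Delta).$$

By (C2), all $a_{jk}$ equal $a_{12}+O(\Delta)$. Averaging over $k$ gives $H=a_{12}\Theta^*+O(\Delta)$. Since $H\perp\Theta^*$ and $\|H\|=1$, it follows that $\Delta\ge c$.

For $j,k$ attaining $\Delta$, we thus have $|v_0|+\|v_2\|_2\ge c$. The set $\{\|z\|_2\le a/2,\ z_l<0\text{ for }l\ne j,k\}$ then contains a ball of radius $c$ on which $v_0+v_2^\top z$ has constant sign and absolute value at least $c$. Exchanging $j$ and $k$ if necessary, we may take the sign to be negative. For $z$ in this ball and $0<x\le c_0$ with $c_0$ small, $F_j$ is the largest score, $V\le-2c_0$ and $\rho\ge c$. This proves the first claim. The second follows because $\xi_j=\max_l\xi_l$ with probability at least $1/K$. □

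**Proof of Lemma 1.** Write $\Theta=r\Theta^*+H$. For the upper bound we may assume that $\operatorname{ang}(\Theta)$ is small. A disagreement forces $|G_{jk}|\le|Z^\top(h_j-h_k)|/r$ for some $j\neq k$. In the coordinates above, this implies $|x|\le C\operatorname{ang}(\Theta)(1+\|z\|_2)$, an event of probability at most $C\operatorname{ang}(\Theta)$.

For the lower bound with $H\ne0$, apply Lemma A1(iii) to $H/\|H\|$ and $I=(0,c_0\operatorname{ang}(\Theta)]$. On the resulting event, $\Theta^*$ predicts $j$ while $Z^\top(\theta_j-\theta_k)<0$. If $H=0$ and $r\le0$, the rule is constant or equals $\operatorname{argmin}_kF_k$. Its error is then at least $c$, since every Bayes region has probability at least $c$. □

**Proof of Lemma 2.** For $x\ge1$ we have $w(rx)\le w(r)\le2b_q(r)$, so Lemma A1(ii) gives the first bound. By parts (i) and (iii),

$$\mathbb E\langle w(rg)g\rangle\ge c\int_0^{c_0}w(rx)x\,dx-C\sigma^2,$$

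and the integral equals $c_0^2b_q(c_0r)\ge c_0^2b_q(r)$. Finally, $r^2b_q(r)=\frac12+\int_1^ru^{-q}du$ is nondecreasing in $r$ and is at least $r^{1-\bar q}/2$. □

### Appendix A.2. Proofs of Theorems 1 and 2

Both theorems are trivial for $\delta>1$, so assume $\delta\le1$. Define $\|H\|_{(s)}=\|H\|+s^{-1/2}\sum_{j=1}^p\|H_j\|_2$. Part (ii) of the next lemma applies Mendelson's small-ball method [21] within thin slabs.

**Lemma A2.** *Fix $M\ge1$. With probability at least $1-Ce^{-N\delta}$, the following hold.*

*(i) For all $x\in\mathbb R$ and $H\in\mathscr C$,*

$$\big|\langle\mathbb 1\{g\le x\}m(H)\rangle-\mathbb E\langle\mathbb 1\{g\le x\}m(H)\rangle\big|\le C\big\{\sqrt{\delta(\sigma+x_+)}+\delta\big\}\|H\|_{(s)} .$$

*(ii) For all $H\perp\Theta^*$ with $\|H\|=1$ and $\|H\|_{(s)}\le M$, and all intervals $I\subset(0,c_0]$ with $|I|\ge CM^2\delta$,*

$$\langle\mathbb 1\{g\in I,\ m(H)\le-c_0\}\rangle\ge c|I| .$$

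**Proof.** Let $\mathscr S$ be the set of matrices in $\mathscr C$ with norm at most $1$ and at most $s$ nonzero slope rows. Sort the slope rows of $H$ by norm and cut them into blocks of size $s$, as in [9]. This shows that $H\in\|H\|_{(s)}\operatorname{conv}\mathscr S$. Taking a $1/2$-net on each support gives a set $\mathscr N\subset\mathscr S$ with $\log|\mathscr N|\le CN\delta$, such that every seminorm $S$ satisfies $S(H)\le2\|H\|_{(s)}\max_{\mathscr N}S$.

For an interval $I$, put $v_I=\int_I\pi(x)e^{-c|x|}dx$. Lemma A1(i), Bernstein's inequality and a union bound over $\mathscr N$ give, for $u\ge1$,

$$\max_{H\in\mathscr N}\big|\langle\mathbb 1_I(g)m(H)\rangle-\mathbb E\langle\mathbb 1_I(g)m(H)\rangle\big|\le C(\sqrt{uv_I\delta}+u\delta)\tag{A2}$$

with probability at least $1-e^{-uN\delta}$. The same bound holds with $|m(H)|$ in place of $m(H)$, and for the Rademacher averages belonging to each ordered pair of classes.

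(i) Partition $\mathbb R$ into at most $C/\delta\le CN$ intervals with $v_I\le\delta$. Apply (A2) with $u=2$ to the half-lines ending at the division points, and its version with $|m(H)|$ to each cell. A half-line $(-\infty,x]$ has $v_I\le\sigma+x_+$. Within a cell, both the empirical and the expected sums vary by at most $C\delta\|H\|_{(s)}$. A union bound proves (i).

(ii) Let $\varphi$ equal $1$ on $(-\infty,-2c_0]$, equal $0$ on $[-c_0,\infty)$, and be linear in between. Fix $I\subset(0,c_0]$ of length $\ell$. By Lemma A1(iii), $\mathbb E\langle\mathbb 1_I(g)\varphi(m(H))\rangle\ge c\ell$ for every admissible $H$.

Apply symmetrization and contraction to each ordered pair of classes, and integrate (A2). The expected supremum over admissible $H$ of the deviation from this mean is at most $CM(\sqrt{\ell\delta}+\delta)$. The summands are bounded and have variance at most $C\ell$. By Talagrand's inequality, the same bound holds for the supremum itself with probability at least $1-Ce^{-2N\delta}$. It is less than half the mean when $\ell=C'M^2\delta$ with $C'$ large.

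Take a union bound over a grid of intervals of length $\ell$. Any interval of length at least $4\ell$ contains grid intervals covering half of it. □

**Proof of Theorems 1 and 2.** Put $\varepsilon=\lambda\sqrt s$. We treat two regimes together.

- **Regime (a):** condition (3) holds. Set $t=0$ and $\omega=0$, and define $r_0$ by $b_q(r_0)=C_1\varepsilon$.
- **Regime (b):** $\sigma=0$, $q<1$ and $\varepsilon<C_*\gamma^{1+q}$. Set $t=A\gamma$, $\omega=\gamma^{1-q}$ and $r_0=(C_1\varepsilon)^{-1/(1+q)}$. Constants may depend on $q$.

We choose large constants in the following order: $C_1$, then $C_*$ and $A$, then $C_2$ and $C_3$. By Lemma 1 it suffices to show that $\operatorname{ang}(\hat\Theta_\lambda)\le\vartheta$, where $\vartheta=C_3\varepsilon$ in (a) and $\vartheta=C_3\gamma$ in (b). Since $\operatorname{Err}\le1$, we may assume that $\varepsilon$ in (a), and $\delta$ in (b), lie below a sufficiently small constant. Then $r_0$ is large, and $t$, $\omega$ and $\vartheta$ are small.

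For $r\ge r_0$, introduce the reference weights

$$\alpha^r=w(r(g+t))=\int\mathbb 1\{g\le u/r-t\}\,d\mu(u).$$

The shift $t$ caps the influence of the smallest margins.

*Step 1: deviations.* We claim that for $r\ge r_0$ and $H\in\mathscr C$,

$$\big|\langle\alpha^rm(H)\rangle-\mathbb E\langle\alpha^rm(H)\rangle\big|\le\tfrac\varepsilon2\|H\|_{(s)}.\tag{A3}$$

Integrate Lemma A2(i) against $\mu$. In (a), the coefficient of $\|H\|_{(s)}$ is at most $C(\sqrt{\sigma\delta}+\sqrt{\delta/r_0}+\delta)$. Lemma 2 gives $1/r_0\le(2C_1\varepsilon)^{1/(1+\bar q)}$, and (3) gives $\delta\le(\varepsilon/C_*)^{(1+2\bar q)/(1+\bar q)}$. So the coefficient is at most $\varepsilon/2$ when $C_*$ is large.

In (b), all $g_{ik}$ are positive, so only $u>rt$ contributes. As $t\ge\delta$, the coefficient is at most

$$C\sqrt{\delta/r}\int_{u>rt}\sqrt u\,d\mu\le C\sqrt\delta\,t^{-1/2-q}r^{-1-q}\le CA^{-1/2}C_1\varepsilon .$$

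This is at most $\varepsilon/2$ when $A$ is large.

*Step 2: the radial direction.* In (a), Lemma 2 and $\sigma^2\le\varepsilon$ give $\mathbb E\langle\alpha^{2r_0}g\rangle\ge(cC_1-C)\varepsilon$. In (b), the same bound holds because the margins in $[c_0/2,c_0]$ contribute at least $c\,w(2r_0)$.

We have $\|\Theta^*\|_{(s)}\le2$ and $\sum_j|\Theta_j^*|_\tau\le\sqrt{Ks}$. In both regimes $\langle w(2r_0g)g\rangle\ge\langle\alpha^{2r_0}g\rangle$. Convexity and (A3) therefore give, for $C_1$ large,

$$\Phi(2r_0\Theta^*)-\Phi(r_0\Theta^*)\le r_0\big\{-\langle w(2r_0g)g\rangle+\sqrt K\varepsilon\big\}\le-r_0\varepsilon.\tag{A4}$$

*Step 3: the transverse directions.* Let $r\ge r_0$, $H\perp\Theta^*$ and $d=m(H)$. For each pair,

$$\psi_q(rg+d)-\psi_q(rg)+\alpha^rd=\int_0^d\{\alpha^r-w(rg+x)\}\,dx\ \ge\ \int_{u<rg}(u-rg-d)_+\,d\mu(u)-R,$$

where $R=\int_0^{rt}\{w(rg+x)-\alpha^r\}\,dx\ge0$. For $d<0$, the inequality follows from $\alpha^r\le w(rg)$ and Fubini's theorem. For $d\ge0$, it holds because the integrand is nonpositive on $[0,rt]$ and nonnegative afterwards.

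In (a), $R=0$. In (b), $R\le(rt)^{-q}\chi(g/t)$, where

$$\chi(x)=\int_x^{x+1}\{u^{-1-q}-(x+1)^{-1-q}\}\,du .$$

Because $q<1$, the function $\chi$ is integrable on $(0,\infty)$. Split $\chi$ at height $\sqrt{Nt}$, which tends to infinity. Using Lemma A1(i), apply Chebyshev's inequality to the bounded part and Markov's inequality to the rest. This gives $\langle\chi(g/t)\rangle\le Ct$ with probability tending to one, on an event that does not involve $\lambda$. Hence $\langle R\rangle\le Cr^{-q}t^{1-q}\le C_2\varepsilon r\omega$.

Next, $|\mathbb E\langle\alpha^rd\rangle|\le CC_1\varepsilon\|H\|$. This follows from Lemma 2 in (a). In (b) it follows from Lemma A1(ii) and $w(r(x+t))\le(rx)^{-1-q}$. Finally, separating the rows inside and outside the support of $\Theta^*$ shows that the penalty increases by at least $\varepsilon\|H\|_{(s)}-(2+\sqrt K)\varepsilon\|H\|$. Together with (A3), for $C_2$ large,

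$$\Phi(r\Theta^*+H)-\Phi(r\Theta^*)\ge J+\tfrac\varepsilon2\|H\|_{(s)}-C_2\varepsilon(\|H\|+r\omega),\tag{A5}$$

where $J=\int\langle\mathbb 1\{u<rg\}(u-rg-d)_+\rangle\,d\mu(u)\ge0$.

*Step 4: the right side of (A5) is positive when $\|H\|=r\vartheta$.* Take $M=5C_2$ in (a) and $M=5C_2\gamma^{-q}$ in (b). If $\|H\|_{(s)}>M\|H\|$, the second term in (A5) exceeds the third.

Otherwise, for each $u\in[1,2]$, apply Lemma A2(ii) to $H/\|H\|$ and $I=(u/r,\ u/r+c_0\vartheta/2)$. This is permitted for $C_3$ large, because $\delta\le\varepsilon$ in (a) and $\gamma^{-2q}\delta=\gamma$ in (b). Each pair counted by the lemma has $u-rg-d\ge c_0r\vartheta/2$, so $J\ge cr\vartheta^2$. This exceeds $C_2\varepsilon r(\vartheta+\omega)$ for $C_3$ large. In (b) we use here that $\varepsilon\le C_*\gamma$ and $\varepsilon\omega\le C_*\gamma^2$.

*Step 5: conclusion.* By Step 4 and convexity, $\Phi(r\Theta^*+H)>\Phi(r\Theta^*)$ whenever $r\ge r_0$ and $\|H\|\ge r\vartheta$. We may assume $C_2(\vartheta+\omega)<1$. Using (A5) for the smaller $H$, and then (A4), we obtain

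$$\Phi(r_0\Theta^*+H)>\Phi(r_0\Theta^*)-r_0\varepsilon\ge\Phi(2r_0\Theta^*)\quad\text{for all }H\perp\Theta^*.$$

The segment from any point with $r\le r_0$ to $2r_0\Theta^*$ meets the hyperplane $r=r_0$, so no such point is a minimizer. Every minimizer therefore has $r>r_0$ and $\|H\|<r\vartheta$. In regime (a), the only event used is that of Lemma A2, which does not depend on $q$, $\tau$ or $\lambda$. □

### Appendix A.3. Proof of Theorem 3

Let $u_1,\dots,u_{K-1}$ be an orthonormal basis of $\mathbf 1_K^\perp$, and put $s'=s-K+1$. Define $\Theta^*$ by giving $\sqrt{K-1}\,\Theta^*$ the following nonzero rows:

- row $1$ is $u_1/\sqrt2$;
- row $j$ is $u_j$ for $2\le j\le K-1$;
- row $j$ is $u_1/\sqrt{2s'}$ for $K\le j\le s$.

All nonzero singular values of $\Theta^*$ equal $(K-1)^{-1/2}$. Let $V\in\mathscr C$ have row $1$ equal to $-u_1$, rows $K,\dots,s$ equal to $u_1/\sqrt{s'}$, and all other rows zero. Then $V^\top\Theta^*=0$, so $V^\top Z$ is independent of the true scores and of the label. Let $\mathbf X_0$ be the matrix of the null data columns $\mathbf x_j\in\mathbb R^N$, $j>s$.

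There are $n=N(K-1)$ pairs, and unmarked sums run over all of them. The arrays $w(rg)\in[0,1]^n$ decrease coordinatewise in $r>0$. For each integer $l\le n$, choose one of them with $L_1$ norm in $[l,l+1)$, if there is one. The resulting family $\mathscr A$ depends only on the true scores, and every $w(rg)$ is within $L_1$ distance $1$ of $\mathscr A$.

With probability at least $1-C/p$, the following events hold.

- **(E1)** All $|x_{ij}|$, $g_{ik}$ and $|m_{ik}(V)|$ are at most $C\sqrt L$. Every interval $I$ contains at most $C(N|I|+L)$ of the $g_{ik}$. It contains at least $cN|I|$ of them if $I\subset(0,c_0]$ and $|I|\ge CL/N$.
- **(E2)** $\sum_{(i,k)\in\mathcal I}m_{ik}(H)^2\le CL(|\mathcal I|+l)\|H\|^2$ for every set $\mathcal I$ of pairs and every $H$ with at most $l$ nonzero slope rows.
- **(E3)** $\|\mathbf X_0^\top a\|_2\ge c\sqrt p\,\|a\|_2$ for all $a\in\mathbb R^N$.
- **(E4)** $|\sum\alpha^\circ m(V)|\le C\sqrt L\,\|\alpha^\circ\|_2$ for all $\alpha^\circ\in\mathscr A$.

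Here (E1) follows from Gaussian tails, Lemma A1, and Bernstein's inequality on a grid. Event (E2) is a union bound on the operator norms of Gaussian submatrices. Event (E3) is the smallest singular value bound, using $p\ge8N$ and $s\le N$. Event (E4) is a Gaussian tail bound, conditional on the true scores.

For $\alpha\in\mathbb R^n$, let $A(\alpha)$ be the $N\times K$ matrix with rows $\sum_{k\ne y_i}\alpha_{ik}(e_{y_i}-e_k)$. Put

$$W_j(\alpha)=\max\{\mathbf x_j^\top A(\alpha)\beta:\ \beta\perp\mathbf 1_K,\ |\beta|_\tau\le1\}.$$

Since $\|A(\alpha)\|\ge\|\alpha\|_2$, (E3) implies

$$\max_{j>s}W_j(\alpha)\ge c\|\alpha\|_2.\tag{A6}$$

Let $\nu(\alpha)$ be the number of indices $j>s$ that attain this maximum.

**Lemma A3.** *With probability at least $1-C/p$, for all nonzero $\alpha\in[0,1]^n$ and all $\alpha^\circ\in\mathscr A$,*

$$\nu(\alpha)\le CL^5\frac{\|\alpha\|_1^2}{\|\alpha\|_2^2}\qquad\text{and}\qquad\nu(\alpha)\le CL^5\Big\{1+\frac{(1+\|\alpha-\alpha^\circ\|_1)^2}{\|\alpha\|_2^2}\Big\}.$$

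**Proof.** Condition on the true scores, and first fix $\alpha'\ne0$. The $W_j(\alpha')$, $j>s$, are i.i.d., and each is distributed as a nonzero seminorm of a standard Gaussian vector in $\mathbb R^K$. Let $S$ be their survival function, which is continuous. Dilate the corresponding tail set by $1+\eta$, and discard the part of squared length above $CL$, which has probability at most $p^{-3}$. Comparing Gaussian densities gives

$$S((1+\eta)x)\ge e^{-2\eta CL}\{S(x)-p^{-3}\}.$$

With $\eta=c/L$, the right side is at least $0.9\,S(x)$ whenever $S(x)\ge p^{-2}$.

Let $W_{(1)}\ge W_{(2)}\ge\cdots$ be the order statistics. Given $W_{(l)}=x$, the $l-1$ larger values are i.i.d. conditioned to exceed $x$. Also $\Pr\{S(W_{(l)})<p^{-2}\}\le p^{-l}$. Hence

$$\Pr\{W_{(1)}\le(1+\eta)W_{(l)}\}\le10^{1-l}+p^{-l}.\tag{A7}$$

For $m\ge1$, consider the nonzero arrays $\alpha'=\alpha^\circ+(D/m)(a_1+\dots+a_m)$. Here $\alpha^\circ\in\mathscr A\cup\{0\}$, $D\in\{1,\dots,n\}$, and each $a_i$ is zero or a signed coordinate vector. There are at most $e^{CmL}$ such arrays. By (A7) and a union bound over the arrays and over $m$, with probability at least $1-1/p$ none of them has its $\lceil C'mL\rceil$ largest values $W_j(\alpha')$ within a factor $1+\eta$.

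Now suppose $\|\alpha-\alpha^\circ\|_1\le D$. Following Maurey's empirical method [22], draw the $a_i$ independently with mean $(\alpha-\alpha^\circ)/D$. By (E1), Hoeffding's inequality and a union bound, some realization has $\max_jW_j(\alpha'-\alpha)\le CDL/\sqrt m$.

Take $m=\lceil C''L^4D^2/\|\alpha\|_2^2\rceil$. By (A6), the approximation error is at most $(\eta/3)\max_{j>s}W_j(\alpha)$. The $\nu(\alpha)$ largest values $W_j(\alpha')$ are then within a factor $1+\eta$, so $\nu(\alpha)\le C'mL$. Choosing the smallest admissible $D$ gives the second bound. For the first, rescale $\alpha$ so that $\|\alpha\|_1=1$, and take $\alpha^\circ=0$ and $D=1$. □

**Proof of Theorem 3.** On the events above, the argument is deterministic. Fix $\lambda$ and a minimizer. Put $\varepsilon=\lambda\sqrt s$ and $\vartheta=\operatorname{ang}(\hat\Theta_\lambda)+s/N$. By Lemma 1 we may assume $\vartheta\le L^{-7}$, and it suffices to prove

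$$\varepsilon\le CL^8\vartheta,\qquad\text{and}\qquad\vartheta\ge L^{-10}\gamma\ \text{ if }\ \varepsilon\le L^{-9}\gamma^{1+\bar q}.\tag{A8}$$

Write $\hat\Theta_\lambda=r(\Theta^*+H)$ with $r>0$ and $\|H\|\le\vartheta$. Let $d=m(H)$, and let $\nu$ be the number of nonzero rows $j>s$ of $H$.

*Step 1: optimality conditions.* There are weights $\alpha_{ik}\in-\partial\psi_q(r(g_{ik}+d_{ik}))$ and subgradients $\Xi_j$ of $|\cdot|_\tau$ at $\Theta_j^*+H_j$ such that

$$\sum\alpha\,m(U)=N\lambda\sum_{j=1}^p\Xi_j^\top U_j\quad\text{for all }U\in\mathscr C.$$

Thus $W_j(\alpha)\le N\lambda$, with equality for the selected variables. Moreover,

$$|\Theta_j^*|_\tau-2|H_j|_\tau\le\Xi_j^\top\Theta_j^*\le|\Theta_j^*|_\tau .$$

The sum of $\Xi_j^\top\Theta^*_j$ over $K\le j\le s$ therefore lies between $c\sqrt s$ and $C\sqrt s$. On these rows, $V$ is a fixed positive multiple of $\Theta^*$. The other rows of $\Theta^*$ and $V$ contribute $O(1)$. Taking $U=\Theta^*$ and $U=V$, and using (A6), we obtain

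$$cN\varepsilon\le\sum\alpha g\le CN\varepsilon,\qquad\sum\alpha\,m(V)\ge cN\varepsilon,\qquad\|\alpha\|_2\le\frac{CN\varepsilon}{\sqrt s}.\tag{A9}$$

In particular, $\alpha\ne0$ and $\nu\le\nu(\alpha)$.

*Step 2: few margins move.* Put $c_1=c_0/2$ and

$$\ell=\max\Big\{L^6\vartheta,\ \frac\nu{NL^8},\ \min\{1/r,c_1\}\Big\}.$$

Lemma A3 gives $\nu\le CL^5N$. The first two terms are therefore less than $c_1$, and $\ell\le c_1$. By (E2), every set $\mathcal I$ of at most $N\ell$ pairs satisfies

$$\sum_{\mathcal I}d^2\le CL(N\ell+\nu+s)\vartheta^2\le CL^{-3}N\ell^3 .$$

Call a pair *moved* if $|d|>\ell/4$. It follows that fewer than $N\ell/L$ pairs are moved, and that the sum of $d^2$ over them is at most $N\ell^3$. By (E1), at least $cN\ell$ unmoved pairs have $g\in[\ell/4,\ell/2]$. Each of these has $\alpha\ge w(r\ell)$, so

$$\|\alpha\|_2\ge c\,w(r\ell)\sqrt{N\ell}.\tag{A10}$$

*Step 3: the size of $\ell$.* Suppose $\ell<c_1$, so that $r\ell\ge1$. Split the pairs into three groups.

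- Pairs with $g\le2\ell$. There are at most $CN\ell$ of them.
- Pairs with $g>2\ell$ and $d<-g/2$. These are moved, and they satisfy $g\le2|d|$.
- The remaining pairs. These satisfy $\alpha\le w(rg/2)\le w(r\ell)(2\ell/g)^{1+\bar q}$.

A dyadic decomposition and (E1) give

$$\sum_{g>2\ell}(\ell/g)^{1+\bar q}\le CLN\ell,\qquad\sum_{g>2\ell}g^{-\bar q}\le CLN.$$

Apply the Cauchy–Schwarz inequality to the first two groups, and (A10) to the third. This gives

$$\|\alpha\|_1\le CL\sqrt{N\ell}\,\|\alpha\|_2,\qquad\sum\alpha g\le CL\sqrt N\,\ell^{1/2+\bar q}\|\alpha\|_2.\tag{A11}$$

The first bound and Lemma A3 yield $\nu\le CL^7N\ell<L^8N\ell$. The second bound and (A9) yield $s\le CL^2N\ell^{1+2\bar q}$. Since $\delta\le2Ls/N$, we conclude that

$$\ell=\max\big\{L^6\vartheta,\ \min\{1/r,c_1\}\big\},\qquad\ell\ge L^{-4}\gamma.\tag{A12}$$

Both statements also hold when $\ell=c_1$.

*Step 4: the case $\ell=L^6\vartheta$.* By (A12), $\vartheta\ge L^{-10}\gamma$. Since $\|\alpha\|_2^2\le\|\alpha\|_1$, the first bound in (A11) gives $\|\alpha\|_2\le CL\sqrt{N\ell}$. The second bound and (A9) then give $\varepsilon\le CL^2\ell=CL^8\vartheta$. So (A8) holds.

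*Step 5: the case $\ell=\min\{1/r,c_1\}$.* Now $w(r\ell)=1$. The pairs used for (A10) give $\|\alpha\|_2^2\ge cN\ell$ and $\sum\alpha g\ge cN\ell^2$. If $q<1$, there are also at least $cN$ unmoved pairs with $g\in[c_1,2c_1]$, and each has $\alpha\ge w(r)\ge\ell^{1+q}$. For every $q$, (A9) and (A12) thus give

$$\varepsilon\ge c\ell^{1+\bar q}>L^{-9}\gamma^{1+\bar q}.$$

Only the first assertion of (A8) remains.

Let $T=\max_x\#\{(i,k):|g_{ik}-x|\le|d_{ik}|\}$. For each pair, $|\alpha-w(rg)|$ is at most the $\mu$-measure of the closed interval with endpoints $rg$ and $r(g+d)$. Summing over pairs gives $\|\alpha-w(rg)\|_1\le T$. Hence $\|\alpha-\alpha^\circ\|_1\le T+1$ for some $\alpha^\circ\in\mathscr A$.

Suppose that $T>L^2N\vartheta$, and recall that $N\vartheta\ge s\ge L^2$. By (E1), at least half of the pairs counted by $T$ have $|d|\ge|g-x|\ge cT/N$. Now use (E2), the second bound of Lemma A3, and $\ell\ge L^6\vartheta$:

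$$T^3\le CL(N\vartheta)^2\Big(T+L^5+\frac{L^5T^2}{N\ell}\Big)\le CL(N\vartheta)^2T+CL^4(N\vartheta)^3+CN\vartheta T^2\le CL^{-2}T^3 .$$

This is impossible for large $p$. Therefore $T\le L^2N\vartheta$.

Finally, (A9), (E1) and (E4) give

$$cN\varepsilon\le\sum\alpha\,m(V)\le C\sqrt L\,(\|\alpha\|_2+T+1)\le CN\varepsilon\sqrt{L/s}+CL^{5/2}N\vartheta .$$

As $s\ge L^2$, the first term on the right can be absorbed on the left. Hence $\varepsilon\le CL^{5/2}\vartheta$, which completes (A8). □

### Appendix A.4. Proof of Theorem 4

**Proof.** Let $\Theta^0$ have rows $1,\dots,K-1$ equal to $u_1,\dots,u_{K-1}$, and all other rows zero. The sparse Varshamov–Gilbert bound [23] gives a set $\mathscr V$ of $(s-K+1)$-sparse unit vectors, supported on coordinates $K,\dots,p$, with pairwise distances at least $c$ and $\log|\mathscr V|\ge cN\delta$.

For $\vartheta\in(0,1]$ and $v\in\mathscr V$, let $\Theta^v$ be the normalization of $\Theta^0+\vartheta vu_1^\top$. Each $\Theta^v$ satisfies (C2) with $\kappa=K^{-1/2}$. By Lemma 1, any two of these rules disagree with probability at least $c\vartheta$.

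Let $F_k^0=Z^\top\theta_k^0$. Consider the reference model in which $\Pr\{y=k\mid X\}$ is proportional to $e^{F_k^0/\vartheta}$. Labels are deterministic under $\Theta^v$, so the Kullback–Leibler divergence of one observation from the reference model is

$$\mathbb E\log\sum_ke^{(F_k^0-F_y^0)/\vartheta}\le\mathbb E\sum_{k\ne y}\Big\{e^{-|F_k^0-F_y^0|/\vartheta}+\frac{(F_k^0-F_y^0)_+}\vartheta\Big\}.$$

We have $F_k^0-F_y^0\le2\vartheta|v^\top X|$. Each difference $F_k^0-F_j^0$ has a bounded density and is independent of $v^\top X$. The divergence is therefore at most $C\vartheta$.

The mutual information between a uniform $v$ and the sample is thus at most $CN\vartheta$. Take $\vartheta=c'\delta$ with $c'$ small. By Fano's inequality, every estimator of $v$ errs with probability at least $1/4$. A classifier whose test error is less than half the pairwise disagreement identifies $v$. Hence the expected test error is at least $c\delta$ for some $v$. □
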